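\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\unif}{\pi_{\mathrm{unif}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Bid Sequences for Multiple-Object Auctions\\
with Many Bidders and Unequal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a position-randomized auction of $n$ objects, a bidder fixes $n$ bids
and permutes them at random. Chen, Kao, and Lu solved the case of one
bidder facing one adversary who knows her algorithm and has a different
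budget. They left open the case of more than two bidders. This paper
treats any number $p$ of disadvantaged bidders who have a common budget
and independently run a common algorithm. Against one adversary whose
budget is $R$ times theirs, we give an optimal bid sequence and the exact
optimum in closed form whenever $C_p/n\le R\le n/C_p$, where $C_p$
depends only on $p$. For fixed $p$, we also compute an optimal sequence in
polynomial time for every $n$ and every rational $R$. Finally, we determine
the exact optimum against several adversaries who collude without pooling
their money, for fixed rational budgets and all sufficiently large $n$.
The closed form is proved with the help of Waring's problem, and it
implies the Hilbert--Waring theorem in turn.
\end{abstract}

\section{Introduction}

A sealed bid protects its owner only while it stays secret. When bids are
prepared by software and sent over a network, the program that prepares
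them may be exposed, and randomization is then the remaining defense.
Kao, Qi, and Tan~\cite{KQT} introduced \emph{position-randomized}
auctions in studying this situation. Chen, Kao, and Lu~\cite{CKL}
extended them to unequal budgets. We use the following form of the model.
\begin{itemize}
\item[M1] There are $n$ objects, $p\ge1$ \emph{disadvantaged} bidders with
budget $1$ each, and $q\ge1$ \emph{adversaries} with positive budgets
$R_1,\ldots,R_q$. Let $R=\sum_jR_j$. Each object goes to a highest bidder,
and ties are broken uniformly at random.
\item[M2] A bidding algorithm consists of a \emph{bid set}, which is a
multiset of $n$ nonnegative bids whose total is within the budget, and a
randomized rule that assigns these bids to the objects, one to each. The
disadvantaged bidders all use the same rule $\pi$ and bid set $B$, with
independent random choices.
\item[M3] The adversaries know $(\pi,B)$ but not the outcomes of the random
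choices. They choose their algorithms jointly to maximize the expected
total number of objects that they win. No adversary may spend another's
money.
\end{itemize}
The common algorithm in M2 is the assumption under which Kao et al.\ treat
more than two bidders.

Two cases of this model have been solved. Kao et al.~\cite{KQT} took $q=1$
and $R=1$ and forbade zero bids. They showed that bids proportional to
$1^p,2^p,\ldots,n^p$ are optimal, and they listed zero bids and unequal
budgets as open. Chen et al.~\cite{CKL} allowed both, for $p=q=1$. For
$\frac2{n+1}<R\le n$, their main theorem shows that some zero bids followed
by an arithmetic progression are optimal.\footnote{They also treat
$\frac1n<R\le\frac2{n+1}$. In the arXiv version, the bid set displayed for
that range contains zero bids, all of which the adversary can beat at
negligible cost, so it appears to be misstated. Our proofs do not rely on
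any result of~\cite{CKL}.} They posed two problems: more than two bidders,
and collusion without pooling.

If arbitrary distributions over bid sequences are allowed, the auction
becomes a Colonel Blotto game. Roberson~\cite{Rob} studied it for two
players. Boix-Adser\`a, Edelman, and Jayanti~\cite{BEJ} found equilibria
for several players with equal budgets. Myerson~\cite{Mye} and Liu et
al.~\cite{Liu} treated several players whose budgets bind only in
expectation, and Bichler and Ghosh~\cite{BG} studied the complexity of
discrete versions. These results do not give the optimum under M2, where a
bidder is confined to one multiset of bids.

This paper addresses both problems of Chen et al.\ in the model M1--M3.
\begin{enumerate}
\item For $q=1$ and every $p$, we give an optimal bid set and the exact
optimum in closed form for all real $R$ with $C_p/n\le R\le n/C_p$
(Theorem~\ref{thm:main}). The auction is trivial for $R<1/n$ and for $R>n$,
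so only a constant factor is missing at each end. The formula is that of
Chen et al.\ when $p=1$ and that of Kao et al.\ when $R=1$.
\item For fixed $p$, $q$, and rational $R_1,\ldots,R_q$, and for all large
$n$, we give the exact optimum and compute an optimal bid set with $O(n)$
arithmetic operations. For fixed real budgets and large $n$, we determine
the optimum to within $(q-1)/n^p$ objects (Theorem~\ref{thm:coalition}).
\item For $q=1$ and fixed $p$, we compute an optimal bid set in polynomial
time for every $n$ and every rational $R$ (Theorem~\ref{thm:lp}). The
closed form can fail at both ends of the range
(Proposition~\ref{prop:ends}).
\end{enumerate}

The difficulty lies in the lower bounds. A bid that beats $i$ members of
$B$ wins with probability $(i/n)^p$ under uniform permutation. An adversary
must therefore write a prescribed integer as a sum of $p$-th powers, and do
so cheaply at prices chosen by his opponents. For $p=1$, Chen et al.\ do
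this by pairing indices with a constant sum. We instead prove that a
well-spread fractional purchase can be rounded with no loss at all. This is
an arithmetic relative of complete mixability~\cite{WW}; for $p=1$,
decompositions of this kind appear in Hart~\cite{Hart}.

We now fix notation. Let $w^*(\pi,B)$ be the largest expected number of
objects that the adversaries can win against $(\pi,B)$, and let
$\OPT=\inf_{\pi,B}w^*(\pi,B)$. An algorithm that attains $\OPT$ is
\emph{optimal}. By symmetry, it guarantees each disadvantaged bidder
$(n-\OPT)/p$ objects in expectation. The \emph{score} of the adversaries is
$n^p$ times their expected winnings. Let $\unif$ be the uniformly random
assignment, let $x^+=\max\{x,0\}$, and let $\phi(x)=\ceiling{x}-1$ be the
largest integer below $x$.

Section~\ref{sec:algorithm} describes the bid sets and bounds the score
against them. Section~\ref{sec:optimality} proves optimality against one
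adversary. Section~\ref{sec:coalition} treats collusion, and
Section~\ref{sec:ends} treats extreme budget ratios.
Section~\ref{sec:open} lists open problems.

\section{The bidding algorithm of the disadvantaged bidders}
\label{sec:algorithm}

\subsection{A family of bid sets}

For $0\le c<n^p$, define
\[
S(c)=\sum_{i=1}^n(i^p-c)^+,\qquad
\Psi(c)=\left\{\frac{(i^p-c)^+}{S(c)}\;\middle|\;i=1,\ldots,n\right\}.
\]
The bids in $\Psi(c)$ add up to $1$. For $R\le n$, let
\[
\ell=\min\{n,\floor{n/R}\},\qquad z=n-\ell,\qquad
\Lambda=nz^p+R\,S(z^p).
\]
Against one adversary we use $\Psi(z^p)$, which has $z$ zero bids. Against
several, other values of $c$ may be needed. For integers $d\ge1$ and
$0\le a<dn^p$, the number $U=d\,S(a/d)$ is an integer, and we define
\[
F(a,d)=\floor{\frac1d\Bigl(na+\sum_{j=1}^q\phi(R_jU)\Bigr)}.
\]
Note that $F(z^p,1)\le\phi(\Lambda)$, with equality if $q=1$.

\subsection{An upper bound on the adversaries' winnings}

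Write $B=\{b_1\le\cdots\le b_n\}$ and $b_0=0$. For a real vector
$\mu=(\mu_0,\ldots,\mu_n)$, define its \emph{size}, \emph{value}, and
\emph{cost} by
\[
|\mu|=\sum_i\mu_i,\qquad \val(\mu)=\sum_ii^p\mu_i,\qquad
\cost(\mu)=\sum_ib_i\mu_i.
\]
Let $e_0,\ldots,e_n$ be the unit vectors. A \emph{purchase} is a
nonnegative vector; its $i$-th entry counts bids placed just above $b_i$.
A \emph{plan} consists of integral purchases $X_1,\ldots,X_q$ with
$\sum_j|X_j|=n$ and $\cost(X_j)<R_j$ for each $j$. Let $t(B)$ be the maximum
of $\sum_j\val(X_j)$ over all plans.

The next lemma adapts the convexity and tie-removal arguments of
\cite[Lemmas 4.1 and 4.3]{KQT}.

\begin{lemma}\label{lem:plan}
The following statements hold for every $B$.
\begin{enumerate}
\item $n^pw^*(\pi,B)\ge t(B)$ for every $\pi$.
\item If no $R_j$ belongs to $B$, then $n^pw^*(\unif,B)=t(B)$.
\item If $q=1$, then $n^pw^*(\unif,B)=\max\{t(B),g(B)\}$, where $g(B)$ is
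the score of the sequence $(R,0,\ldots,0)$ against $(\unif,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1. Given a plan, adversary $j$ makes $(X_j)_i$ bids of
$b_i+\varepsilon$ for each $i$, and his other bids are zero. This is
affordable for small $\varepsilon>0$. Place the $n$ positive bids on the
objects by a uniformly random bijection. Let $P_r$ be the probability that
$\pi$ assigns one of $b_1,\ldots,b_i$ to object $r$, so $\sum_rP_r=i$. The
bid $b_i+\varepsilon$ wins with probability at least
$\frac1n\sum_rP_r^p\ge(i/n)^p$. Some fixed bijection does at least as well
as the average.

Statements 2 and 3. By averaging, we may assume that the adversaries are
deterministic. Fix the bids of all adversaries except $j$. Let $f_r(x)$ be
the probability that some adversary wins object $r$ when $j$ bids $x$ on
it. This is a nondecreasing step function whose jumps lie in $B$. Suppose
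that $x>0$ is a highest bid, shared with $s\ge1$ disadvantaged bidders and
$k\ge0$ other adversaries. When $j$ bids just below, at, or just above $x$,
the adversaries lose with probability $\frac s{k+s}$, $\frac s{k+s+1}$, or
$0$, respectively. Hence
\begin{equation}\label{eq:jump}
f_r(x+)-f_r(x)\ge f_r(x)-f_r(x-).
\end{equation}

We move all bids of $j$ out of $B\cup\{0\}$ without loss. If $j$ has unspent
money, he raises every bid slightly. If he has a positive bid outside $B$,
he lowers it slightly and raises the others. Otherwise his positive bids
lie in $B$ and add up to $R_j$. If there are at least two, he slightly
lowers one with the smallest jump $f_r(x+)-f_r(x-)$ and raises all the
others. By~(\ref{eq:jump}), he loses at most half of that jump and gains at
least half of another. The only case left is a permutation of
$(R_j,0,\ldots,0)$ with $R_j\in B$. Statement 2 excludes this case, and
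$g(B)$ accounts for it in Statement 3.

After treating every adversary, give each object to an adversary $j$ who
bids highest on it among the adversaries. If his bid exceeds exactly $i$
members of $B$, add $e_i$ to $X_j$. The bid is larger than $b_i$, and the
object contributes $i^p$ to the score. So we obtain a plan whose value is
the score. Statement 1 gives the reverse inequality.
\end{proof}

\begin{lemma}\label{lem:upper}
If every $R_j$ exceeds the largest bid in $\Psi(a/d)$, then
$n^pw^*(\unif,\Psi(a/d))\le F(a,d)$.
\end{lemma}

\begin{proof}
Each $Ub_i=(di^p-a)^+$ is an integer, and $di^p\le a+Ub_i$. In a plan,
$U\cost(X_j)$ is thus an integer below $R_jU$, so
$d\val(X_j)\le a|X_j|+\phi(R_jU)$. Add these inequalities, use the
integrality of the values, and apply Lemma~\ref{lem:plan}(2).
\end{proof}

\section{The optimality of the bid set $\Psi(z^p)$}
\label{sec:optimality}

Throughout this section, $B$ is an arbitrary bid set. No constant depends
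on $B$.

\subsection{Technical lemmas}

A purchase $\mu$ is \emph{roundable} if some integral purchase has the same
size, the same value, and no larger cost. A \emph{reserve} for $\mu$
consists of integers $s$ and $t_0$ and, for each integer $t$ with
$|t-t_0|\le n^p$, a random integral purchase $A_t$ such that
\[
|A_t|=s,\qquad\val(A_t)=t,\qquad \E A_t\le\mu\ \text{ entrywise}.
\]
We round most of $\mu$ by systematic sampling~\cite{Mad} and let the reserve
correct the error. Setting aside a flexible part for this purpose is the
idea of the absorbing method~\cite{RRS}.

\begin{lemma}\label{lem:absorb}
If $\mu$ has integer size, integer value, and a reserve, then $\mu$ is
roundable.
\end{lemma}

\begin{proof}
The set $\mathcal K=\{\nu\mid 0\le\nu\le\mu,\ |\nu|=s,\ \val(\nu)=t_0\}$ is
compact and contains $\E A_{t_0}$. Let $\nu$ be a member of $\mathcal K$ of
\emph{maximum} cost, and let $M=|\mu|-s$.

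Divide $[0,M)$ into consecutive half-open intervals of lengths
$\mu_i-\nu_i$, for $i=0,\ldots,n$. Let $i(x)$ be the index of the interval
that contains $x$. For $u$ uniform in $[0,1)$, let
$Z=\sum_{k=0}^{M-1}e_{i(u+k)}$. Then $|Z|=M$ and $\E Z=\mu-\nu$. For any
$u,u'\in[0,1)$ and $k<M-1$, we have $i(u'+k)\le i(u+k+1)$. So any two
possible values of $Z$ differ by at most $n^p$.

The random integer $t=\val(\mu)-\val(Z)$ therefore satisfies $\E t=t_0$ and
$|t-t_0|\le n^p$. Given $Z$, draw $A_t$ and let $X=Z+A_t$. Then $X$ always
has the size and value of $\mu$. The overall mean $\nu'$ of $A_t$ lies in
$\mathcal K$, so
\[
\E\cost(X)=\cost(\mu-\nu)+\cost(\nu')\le\cost(\mu).
\]
Some outcome of $X$ is as required.
\end{proof}

We construct reserves in two ways. The first uses the Hardy--Littlewood
asymptotic formula for Waring's problem, through the following consequence.
Let $r_s(t)$ be the number of ordered representations of $t$ as a sum of
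$s$ positive $p$-th powers.

\begin{fact}[{See \cite[Theorem 5.7]{Nat} or \cite[Chapter 2]{Vau}}]
\label{fact:HL}
For $s\ge2^p+1$, there are positive constants $c_1,c_2$, depending only on
$p$ and $s$, such that $r_s(t)\le c_1t^{s/p-1}$ for all $t\ge1$ and
$r_s(t)\ge c_2t^{s/p-1}$ for all sufficiently large $t$.
\end{fact}

For $p=1$, this follows from $r_s(t)=\binom{t-1}{s-1}$.

\begin{lemma}\label{lem:sparse}
There is a constant $C'=C'(p)\ge1$ such that, if $n\ge C'$ and
$\mu_i\ge C'/n$ for $i=1,\ldots,n$, then the purchase $\mu$ has a reserve.
\end{lemma}

\begin{proof}
Let $s=2^p+2$ and $\floor{n^p/2}\le t\le n^p$. Choose a representation of
$t$ by $s$ positive $p$-th powers uniformly at random. All bases are at most
$n$. By Fact~\ref{fact:HL}, the expected number of occurrences of the base
$i$ is
\[
\frac{s\,r_{s-1}(t-i^p)}{r_s(t)}
=O\!\left(\frac{n^{s-1-p}}{n^{s-p}}\right)=O(1/n),
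\]
uniformly in $i$ and $t$. Every integer in $[2n^p,4n^p]$ is a sum of four
such integers $t$. Joining the four random representations gives a reserve
of size $4s$ with $t_0=3n^p$.
\end{proof}

When $R$ is large, the adversary uses only indices near $n$, and
Lemma~\ref{lem:sparse} does not apply. The second construction uses iterated
differences, as in Prouhet's identities and the ``easier'' Waring
problem~\cite{Wri}. The \emph{top $k$ indices} are $n-k+1,\ldots,n$, where
$k\le n$.

\begin{lemma}\label{lem:dense}
For each $\gamma>0$, there is a constant $C''=C''(p,\gamma)\ge1/\gamma$ with
the following property. Let $\mu$ be a purchase of integer size and value
whose entries on the top $k$ indices are at least $\theta$. If $k\ge C''$
and $\theta k\ge\gamma n$, then $\mu$ is roundable.
\end{lemma}

\begin{proof}
Let $D=p!\,2^{p(p-1)/2}$ and $\delta=\gamma/(2^{p+5}p)$. Fix a multiple $H$
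of $D$ with $H\ge2^{p+1}D/\delta$, and let $L=2^pH$. Since $n\ge k\ge C''$,
we may assume that $n$ and $k$ are large compared with these constants.

Step 1: concentrating the purchase. Let $M=\floor{k/(2L)}\ge k/(4L)$. Split
the top $ML$ indices, all of which exceed $n/2$, into blocks
$J_1,\ldots,J_M$ of $L$ consecutive indices. Consider replacing the part
$\theta\sum_m\mathbf 1_{J_m}$ of $\mu$ by $\sum_my_m\mathbf 1_{J_m}$, where
$y\ge0$ and the size and value are unchanged. Minimizing the cost is a
feasible, bounded linear program with two equations. It has an optimal
solution with at most two nonzero coordinates. Since $\sum_my_m=M\theta$,
one coordinate is at least $M\theta/2\ge\gamma n/(8L)$. The replacement does
not increase the cost, so we may assume that
\begin{equation}\label{eq:block}
\mu_i\ge\gamma n/(8L)\qquad\text{for all $i\in J$},
\end{equation}
where $J\subseteq[n/2,n]$ is a block of $L$ consecutive indices.

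Step 2: switches. A \emph{switch} of order $j\in\{1,\ldots,p\}$ and step $h$
is a vector
\[
\sigma=\sum_{u=0}^{2^j-1}(-1)^{j-\beta(u)}e_{x+hu}
\]
supported in $J$, where $\beta(u)$ is the number of ones in the binary
expansion of $u$. Its size is $0$. Its value is the iterated difference of
$x^p$ with increments $h,2h,\ldots,2^{j-1}h$. This value is divisible by
$h$, and by the mean value theorem it equals
\[
2^{j(j-1)/2}\frac{p!}{(p-j)!}\,h^j\xi^{p-j}
\]
for some $\xi\in[n/2,n]$. So it lies between $h^j(n/2)^{p-j}$ and
$Dh^jn^{p-j}$, and it equals $Dh^p$ when $j=p$.

Let $\kappa=\floor{\gamma n/(16Lp)}$. We form the following families.
\begin{itemize}
\item For $j=1,\ldots,p$, partition $J$ into the supports of $L/2^j$
switches of order $j$ and step $H$. Family $j$ contains $\kappa$ copies of
each, and hence at least $\kappa H\ge\delta n$ switches.
\item Family $p+1$ contains $H^p$ copies of one switch of order $p$ and step
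$1$. Each has value $D$.
\item Family $0$ contains $D-1$ copies of $e_{x+1}-e_x$, where $x,x+1\in J$
and $D$ divides $x$. Each has the same value $v\equiv1\pmod D$, and
$0<v\le pn^{p-1}$.
\end{itemize}
An index lies in the supports of at most
$p\kappa+H^p+D\le\gamma n/(8L)$ of these switches.

Step 3: subset sums. All values in families $1,\ldots,p+1$ are positive
multiples of $D$. The total value of family $p+1$ is $DH^p$, which is the
value of each member of family $p$. For $1\le j\le p$, the total value of
family $j$ is at least
\[
\delta n\,H^j(n/2)^{p-j}\ge4DH^{j-1}n^{p-j+1}.
\]
For $j\ge2$, this exceeds the value of each member of family $j-1$. For
$j=1$, it is at least $4n^p$. Add the switches one at a time, taking the
families in the order $p+1,p,\ldots,1$. By induction, the subset sums of
their values are always all the multiples of $D$ from $0$ to the current
total.

Now let $t\in[n^p,3n^p]$ be an integer, and let $r\in\{0,\ldots,D-1\}$ be
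its residue modulo $D$. Since $rv\le n^p$ for large $n$, the number $t-rv$
is a multiple of $D$ in $[0,3n^p]$. Using $r$ members of family $0$, we
obtain a subcollection of switches of total value $t$.

Let $Y\ge0$ be the sum of the negative parts of all the switches. Adding any
subcollection of switches to $Y$ gives an integral purchase of size $|Y|$.
By~(\ref{eq:block}), that purchase is at most $\mu$. So $\mu$ has a reserve
with $t_0=\val(Y)+2n^p$, and Lemma~\ref{lem:absorb} applies.
\end{proof}

\begin{lemma}\label{lem:buy}
Let $r>0$, and let $\mu$ be a purchase of integer size with
$\cost(\mu)\le r$. Suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] $n\ge C'$, and $\mu_i\ge2C'/n$ for $i=1,\ldots,n$.
\item[(b)] $\mu_i\ge2\theta$ on the top $k$ indices, where
$k\ge C''(p,\gamma)$ and $\theta k\ge\gamma n$.
\end{itemize}
Then there is an integral purchase $X$ with $|X|=|\mu|$, $\cost(X)<r$, and
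$\val(X)=\phi(\val(\mu))$.
\end{lemma}

\begin{proof}
Either condition gives $\val(\mu)\ge2$, so
$\lambda=\phi(\val(\mu))/\val(\mu)$ lies in $[\frac12,1)$. The purchase
$\lambda\mu+(1-\lambda)|\mu|e_0$ has size $|\mu|$, value $\phi(\val(\mu))$,
and cost below $r$. It is roundable by Lemmas~\ref{lem:absorb}
and~\ref{lem:sparse} in case (a), and by Lemma~\ref{lem:dense} in case (b).
\end{proof}

\subsection{A matching lower bound on the adversary's winnings}

For real $x\ge0$, let $\tau(x)$ be the purchase with
\[
\tau(x)_0=(x-n)^+,\qquad
\tau(x)_i=\min\{1,(x-n+i)^+\}\quad\text{for $1\le i\le n$}.
\]
It fills the indices from the top, one unit each, and puts any excess at
index $0$. Thus $|\tau(x)|=x$ and $\cost(\tau(x))\le1$. The function
$W(x)=\val(\tau(x))$ is concave and piecewise linear. Its slopes on
successive unit intervals are $n^p,(n-1)^p,\ldots,1,0,0,\ldots$. In
particular,
\begin{equation}\label{eq:Lambda}
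R\,W(n/R)=\Lambda.
\end{equation}

\begin{theorem}\label{thm:main}
For every $p\ge1$, there is a constant $C_p$ such that the following holds.
If $q=1$ and $C_p/n\le R\le n/C_p$, then $(\unif,\Psi(z^p))$ is optimal, and
\[
\OPT=\frac1{n^p}\left(nz^p+\ceiling{R\sum_{i=z+1}^n(i^p-z^p)}-1\right),
\qquad z=\bigl(n-\floor{n/R}\bigr)^+.
\]
\end{theorem}

\begin{proof}
The claimed value is $\phi(\Lambda)/n^p$. Let
$C_p=\max\{p+1,\,2C',\,C''(p,\frac14)+1\}$. The hypothesis implies
$n\ge C_p$.

If $R>1$, then $R$ exceeds every bid. If $R\le1$, then $z=0$, and the
largest bid of $\Psi(0)$ is $n^p/S(0)<(p+1)/n\le R$. By
Lemma~\ref{lem:upper}, the score against $(\unif,\Psi(z^p))$ is at most
$\phi(\Lambda)$.

Conversely, take any $(\pi,B)$ and let $\mu=R\,\tau(n/R)$. It has size $n$,
cost at most $R$, and value $\Lambda$. Its entries on the top $\ell$ indices
equal $R$. If $R\le1$, it satisfies condition (a) of Lemma~\ref{lem:buy}. If
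$R>1$, it satisfies condition (b) with $k=\ell$, $\theta=R/2$, and
$\gamma=\frac14$, because $\ell\ge\floor{C_p}$ and $R\ell\ge n/2$. Hence
there is a plan of value $\phi(\Lambda)$, and Lemma~\ref{lem:plan}(1)
completes the proof.
\end{proof}

Kao et al.\ remarked that their bid set $\Psi(0)$ for $R=1$ ceases to be
optimal once zero bids are allowed. By Theorem~\ref{thm:main}, this can
happen only for $n<C_p$.

\begin{corollary}
For $q=1$ and fixed $p$ and $R$,
\[
\lim_{n\to\infty}\frac{\OPT}{n}=
\begin{cases}
\dfrac{R}{p+1}&\text{if $R\le1$;}\\[2ex]
\dfrac{R}{p+1}\left(1-\left(1-\dfrac1R\right)^{p+1}\right)&\text{if $R\ge1$.}
\end{cases}
\]
This limit is smaller than the adversary's share $R/(R+p)$ of the money when
$R<1$, and larger when $R>1$.
\end{corollary}

\begin{proof}
By~(\ref{eq:Lambda}), the limit is $R\int_{(1-1/R)^+}^1u^p\,du$. For $R<1$
the comparison is immediate. For $R>1$ it is equivalent to
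$(1-1/R)^p(1+p/R)<1$, which follows from $1+p/R\le(1+1/R)^p$.
\end{proof}

\section{Collusion without pooling}\label{sec:coalition}

In this section, $p$, $q$, and $R_1,\ldots,R_q$ are fixed, and $n$ is
sufficiently large in terms of them. Let $x_0=n/R$. The adversaries must
divide the objects among themselves, and each of them suffers his own
rounding loss. We first show that, against any $B$, they can trade objects
with one another at a constant rate.

\subsection{Dividing the objects among the adversaries}

\begin{lemma}\label{lem:linear}
Let $R\ge1$, fix $K\ge1$, and let $I=[x_0-K,x_0+K]$. For all large $n$ and
every $B$, there is an affine function $V$ with $V\ge W$ on $I$ such that
\[
t(B)\ge\sum_{j=1}^q\phi\bigl(R_jV(n_j/R_j)\bigr)
\]
for all integers $n_1,\ldots,n_q$ with $\sum_jn_j=n$ and $n_j/R_j\in I$.
\end{lemma}

\begin{proof}
Let $k=\floor{\ell/4}$ and $\varepsilon=1/(16R)$. For large $n$, we have
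$k/n\ge2\varepsilon$, and $\tau(x)$ equals $1$ on the top $2k$ indices for
every $x\in I$. We find $V$ and, for each $x\in I$, a purchase $\nu(x)$ of
size $x$, cost at most $1$, and value at least $V(x)$, whose entries on the
top $k$ indices are at least $\frac12$. The lemma then follows by applying
Lemma~\ref{lem:buy}(b) to each $R_j\nu(n_j/R_j)$, with $\theta=R_j/4$ and
$\gamma=R_j/(32R)$.

Let $u$ be the uniform probability vector on the top $k$ indices, and let
$u'$ be the one on the next $k$ indices. Let $\alpha=\cost(u)$ and
$\alpha'=\cost(u')$. Since $(i-k)/i\le1-k/n$, we have
$\val(u')\le(1-2\varepsilon)\val(u)$.

Case 1: $\alpha'\ge(1-\varepsilon)\alpha$. The vector
$\Delta=(1-\varepsilon)u+\varepsilon e_0-u'$ has size $0$, cost at most $0$,
and value at least $\varepsilon\val(u)\ge\varepsilon(n/2)^p$. Let
$\nu(x)=\tau(x)+\frac k2\Delta$, which is nonnegative. Its value is
$W(x)+\Omega(n^{p+1})$, while $W$ varies by at most $2Kn^p$ on $I$. So we may
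take $V$ to be the constant $W(x_0+K)$.

Case 2: $\alpha'<(1-\varepsilon)\alpha$. The vector
$\Delta=(\alpha u'-\alpha'u)/(\alpha-\alpha')$ has size $1$ and cost $0$. It
is supported on the top $2k$ indices, and its entries have absolute value at
most $1/(\varepsilon k)$. Let $c=\val(\Delta)$, and let $x_1$ maximize
$W(x)-cx$ on $I$. Define
\[
\nu(x)=\tau(x_1)+(x-x_1)\Delta,\qquad V(x)=W(x_1)+c(x-x_1).
\]
Then $\val(\nu(x))=V(x)\ge W(x)$ on $I$. The entries of $\nu(x)$ on the top
$2k$ indices are at least $1-2K/(\varepsilon k)\ge\frac12$.
\end{proof}

We call $n_1,\ldots,n_q$ \emph{balanced} if they are integers with sum $n$
and $|n_j-R_jx_0|\le1$ for all $j$. Balanced choices exist because
$\sum_jR_jx_0=n$. If $K\ge1/\min_jR_j$, then Lemma~\ref{lem:linear} applies to
them. Since $V$ is affine and $\phi(y)\ge y-1$, it gives
\begin{equation}\label{eq:crude}
t(B)\ge R\,V(x_0)-q\ge\Lambda-q.
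\end{equation}

\subsection{Matching lower bounds on the adversaries' winnings}

Suppose that $N$ is a fixed positive integer and every $NR_j$ is an integer.
Define
\[
F^*=\min\{F(a,d)\mid 1\le d\le3qN,\ 0\le a\le d(z+q+2)^p\}.
\]
Note that $F^*\le F(z^p,1)\le\phi(\Lambda)\le\Lambda-1/N$.

\begin{lemma}\label{lem:rational}
If $R\ge1$ and $n$ is large, then $t(B)\ge F^*$ for every $B$.
\end{lemma}

\begin{proof}
Fix an integer $Q>N(3q^2N+R(q+2))$, and let
$K=\max\{q+2,\,qQ/\min_jR_j\}$. Let $V$ be given by Lemma~\ref{lem:linear},
and let $c$ be its slope. If $V(x_0)\ge W(x_0)+q$, then~(\ref{eq:crude})
gives $t(B)\ge\Lambda>F^*$. So assume $V(x_0)<W(x_0)+q$.

We have $V(x_0\pm1)\ge W(x_0\pm1)$ and $\ell\le x_0<\ell+1$. Comparing with
the slopes of $W$ gives
\begin{equation}\label{eq:slope}
\bigl((z-1)^+\bigr)^p-q<c<(z+1)^p+q.
\end{equation}
Suppose that $c\le0$. If $R>1$, then $z$ grows linearly with $n$,
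contradicting~(\ref{eq:slope}). So $R=1$, and
$V(x)\ge V(x_0+K)\ge W(x_0+K)=S(0)$ on $I$. A balanced choice then gives
$t(B)\ge F(0,1)\ge F^*$. From now on, assume $c>0$.

Let $h(c')$ be the number of $i\in\{1,\ldots,n\}$ with $i^p>c'$. Distinct
$p$-th powers differ by at least $1$, so~(\ref{eq:slope}) implies
\begin{equation}\label{eq:count}
|h(c')-x_0|\le q+2\quad\text{and}\quad c'<(z+q+2)^p
\qquad\text{whenever $|c'-c|\le1$.}
\end{equation}
The maximum of $W(x)-cx$ over $x\ge0$ is $S(c)$, and it is attained at
$h(c)\in I$. Therefore $V(x)\ge S(c)+cx$ for all $x$, and
Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:y}
t(B)\ge\sum_j\phi(y_j),\qquad\text{where }y_j=R_jS(c)+n_jc.
\end{equation}
Moreover, $\sum_jy_j=R(S(c)+cx_0)\ge R\,W(x_0)=\Lambda$.

By Dirichlet's approximation theorem, there are coprime integers $a\ge0$ and
$1\le d\le Q$ with $|c-a/d|<1/(dQ)$. For each $j\ge2$, we will choose $n_j$
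among the $d$ consecutive integers starting at $\floor{R_jx_0}$. We then let
$n_1=n-\sum_{j\ge2}n_j$. Every such choice has $|n_j-R_jx_0|\le qd$ for all
$j$, so~(\ref{eq:y}) applies to it.

Case 1: $d>3qN$. For $s=0,\ldots,d-1$, the numbers $sa/d$ run through all
multiples of $1/d$ modulo $1$, and $|sc-sa/d|<1/d$. So for each $j\ge2$ we
can choose $n_j$ such that $y_j$ lies in $(0,3/d)$ modulo $1$. Then
$\phi(y_j)>y_j-3/d$, and
\[
y_1+\sum_{j\ge2}\phi(y_j)\ge\Lambda-\frac{3q}d>\Lambda-\frac1N\ge F^*.
\]
Applying $\phi$ gives $\sum_j\phi(y_j)\ge F^*$.

Case 2: $d\le3qN$. By~(\ref{eq:count}), the pair $(a,d)$ occurs in the
definition of $F^*$. Let $U=d\,S(a/d)$ and $m_j=n_ja+\phi(R_jU)$. Since $a$
and $d$ are coprime, for each $j\ge2$ we can choose $n_j$ such that $d$
divides $m_j$.

The continuous, piecewise linear function $c'\mapsto R_jS(c')+n_jc'$ has
slope $n_j-R_jh(c')$. Between $c$ and $a/d$, this slope has absolute value at
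most $qd+R(q+2)$, by~(\ref{eq:count}). Hence
\[
d\,y_j\ge R_jU+n_ja-\frac{qd+R(q+2)}Q>R_jU+n_ja-\frac1N\ge m_j.
\]
The last step holds because $R_jU$ is a multiple of $1/N$. Thus
$\phi(y_j)\ge\floor{m_j/d}$ for every $j$. Since $d$ divides
$m_2,\ldots,m_q$, we conclude that
\[
t(B)\ge\floor{\frac{m_1+\cdots+m_q}d}=F(a,d)\ge F^*.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:coalition}
Fix $p$, $q$, and positive real numbers $R_1,\ldots,R_q$. The following
statements hold for all sufficiently large $n$.
\begin{enumerate}
\item $\ceiling{\Lambda}-q\le n^p\OPT\le n^pw^*(\unif,\Psi(z^p))\le
F(z^p,1)\le\ceiling{\Lambda}-1$.
\item If $R<1$, or if every $R_j$ is an integer, then $(\unif,\Psi(z^p))$ is
optimal and $n^p\OPT=F(z^p,1)$.
\item If the $R_j$ are rational with a fixed common denominator $N$, then
$n^p\OPT=F^*$. For any pair $(a,d)$ that attains $F^*$, the algorithm
$(\unif,\Psi(a/d))$ is optimal. Such a bid set can be computed with $O(n)$
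arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ell=\Theta(n)$, we have $S(c)=\Omega(n^{p+1})$ for
$0\le c\le(z+q+2)^p$. The bids of these sets $\Psi(c)$ are $O(1/n)$, so
Lemma~\ref{lem:upper} gives all the upper bounds. By
Lemma~\ref{lem:plan}(1), it remains to bound $t(B)$ from below.

If $R<1$, choose integers $n_j\ge R_jn$ with sum $n$. The purchase
$R_j\tau(n_j/R_j)$ has value $R_jS(0)$. Lemma~\ref{lem:buy}(a) gives
$t(B)\ge F(0,1)\ge\ceiling{\Lambda}-q$, which proves all three lower bounds
in this case.

If $R\ge1$, then Statement 1 follows from~(\ref{eq:crude}), because $t(B)$ is
an integer. For integer budgets, $F(z^p,1)=\Lambda-q$, so Statement 2 follows
from Statement 1. Lemma~\ref{lem:rational} gives the lower bound in
Statement 3.

For the running time, fix $d$. The numerator in $F(a,d)$ is affine in $a$ as
long as $a$ stays in one residue class modulo $N$ and between two consecutive
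numbers of the form $di^p$. So it suffices to try the first and last $N$
admissible values of $a$ in each of these $O(n)$ ranges. Each trial takes
constant time once the suffix sums of $1^p,\ldots,n^p$ are known.
\end{proof}

\emph{Remark.} The bid set that is optimal against pooled money need not be
optimal against separate budgets. Let $p=1$, $R_1=R_2=\frac12$, and
$n\equiv1\pmod4$ with $n\ge5$. The set $\{2,\ldots,n\}$ splits into two parts
of equal sum, so the adversaries score $S(0)-1$ against $\Psi(0)$. Against
$(\unif,\Psi(1))$, they score at most $F(1,1)=S(0)-2$.

\section{Extreme budget ratios}\label{sec:ends}

This section assumes $q=1$. We first show that Theorem~\ref{thm:main} needs
a restriction on $R$, and that its lower end cannot be reached without
solving Waring's problem.

\begin{proposition}\label{prop:ends}
The following statements hold.
\begin{enumerate}
\item If $p\ge2$ and $R$ is an integer with $n/2<R<n$, then
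$n^p\OPT<\phi(\Lambda)$.
\item Let $C\ge p+1$. If $n^p\OPT=\phi(\Lambda)$ whenever $n$ is large and
$C/n\le R\le1$, then every large integer is a sum of at most $C+1$ positive
$p$-th powers.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement 1. Here $z=n-1$, $R\ge2$, and $\Psi(z^p)=\{0,\ldots,0,1\}$. Let
$v=n^p-(n-1)^p>1$. A plan contains at most $R-1$ copies of $e_n$. By
Lemma~\ref{lem:plan}(2), the score is at most
$nz^p+(R-1)v=\Lambda-v<\phi(\Lambda)$.

Statement 2. Given a large integer $t$, let $n$ be the largest integer for
which $S=\sum_{i\le n}i^p$ satisfies $CS/n\le t$. Let $\eta=1/(C+3)$ and
$R=(t+\eta)/S$. Then $C\le nR=C+o(1)$ and $\phi(\Lambda)=t$.

Consider the bids $b_i=(i^p+\eta)/(S+n\eta)$ for $i=1,\ldots,n$. They satisfy
$b_n\le n^p/S<R$. By the hypothesis and Lemma~\ref{lem:plan}(2), there is an
integral purchase $X$ with $\val(X)\ge t$ and $\cost(X)<R$. With
$k=|X|-X_0$, the cost inequality reads
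\[
\val(X)+\eta k<t+\eta(nR+1).
\]
The right side is less than $t+1$, so $\val(X)=t$. Then $k<nR+1$, and so
$k\le C+1$ for large $t$.
\end{proof}

For example, each number $31\cdot16^k$ requires sixteen fourth powers. So
every valid constant $C_4$ is at least $15$, although the adversary can
already afford the largest bid of $\Psi(0)$ when $R\ge5/n$.

The remaining ratios can be handled exactly by linear programming. We encode
the adversary's responses as paths in a layered graph, as Behnezhad et
al.~\cite{BDDHS} do for the discrete Blotto game. The integral formula for
ties below is also used in~\cite{BG}.

\begin{theorem}\label{thm:lp}
Fix $p$ and let $q=1$. For every $n$ and every rational $R>0$, the value
$\OPT$ and an optimal bidding algorithm can be computed in time polynomial in
$n$ and the bit length of $R$.
\end{theorem}

\begin{proof}
Let $P_r$ and $P'_r$ be the probabilities that a disadvantaged bidder bids,
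respectively, less than $x$ and exactly $x$ on object $r$. Breaking ties by
independent uniform priorities shows that a bid $x$ wins object $r$ with
probability $\int_0^1(P_r+uP'_r)^p\,du$. This is convex in $(P_r,P'_r)$, and
the averages of $P_r$ and $P'_r$ over $r$ do not depend on $\pi$. An
adversary who permutes his bids uniformly therefore does at least as well
against $\pi$ as against $\unif$. So we may take $\pi=\unif$. By
Lemma~\ref{lem:plan}(3), we must minimize $\max\{t(B),g(B)\}$.

Let $i_0$, $i_1$, and $i_2$ count the bids of $B$ that are zero, less than
$R$, and at most $R$, respectively. Then
\[
g(B)=\frac{(n-1)i_0^p}{p+1}+\int_0^1\bigl(i_1+u(i_2-i_1)\bigr)^p\,du.
\]
Enumerate the triples $(i_0,i_1,i_2)$ and the integers
$t\in[0,n^{p+1}]$. For each choice, we test whether some sorted bid set has
this triple and satisfies $t(B)\le t$. The order, the budget, and the triple
impose linear constraints on $b_1,\ldots,b_n$.

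The condition $t(B)\le t$ says that every integral purchase of size $n$ and
value above $t$ costs at least $R$. It holds if and only if there are numbers
$y_{k,s}$, for $0\le k\le n$ and $0\le s\le n^{p+1}$, such that
\[
y_{0,0}=0,\qquad y_{k+1,s+i^p}\le y_{k,s}+b_i\ \ (0\le i\le n),\qquad
y_{n,s}\ge R\ \ (s>t),
\]
whenever the subscripts are in range. Indeed, any solution bounds from below
the cost of each integral purchase of size $k$ and value $s$. Conversely, we
may let $y_{k,s}$ be the smaller of $R$ and the least such cost.

The system has polynomial size. Its strict inequalities are handled by
maximizing a common slack. Output a feasible choice with the smallest
$\max\{t,g(B)\}$.
\end{proof}

\section{Open problems}\label{sec:open}

All results here assume that the disadvantaged bidders share one budget and
one algorithm. They do not cover disadvantaged bidders who use different bid
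sets, for whom uniform permutation need not be the best rule. We have not
estimated the least valid $C_p$ from above in explicit terms.
Proposition~\ref{prop:ends} bounds it from below through Waring's problem,
and it would be interesting to know whether it grows only polynomially with
$p$. For several adversaries, the exact optimum remains open when $R\ge1$ and
some budget is irrational, and when the budgets vary with $n$.

\end{document}
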